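# Change-Point Detection without Strong Negative Type: No Fixed Number of Reference Points Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a distributional change in object-valued data commonly assume that the metric has strong negative type. Ball divergence and distance profiles weaken this assumption by using three or four observations at a time instead of two. We show that no fixed number is enough for all metric spaces. For every $k$ we construct a compact metric space and two mutually singular laws under which the distances to any $k$ points of the space have the same joint distribution. The case $k=1$ goes back to Davies (1971). The metric can be taken within a factor $1+\epsilon$ of a Hilbert distance. For independent observations, a change between these laws alters neither the mean of any statistic of order at most $k/4$ nor, under fourth-moment conditions, its limit law. In particular, for $k\ge8$ the self-normalized statistic of Zhang, Zhu and Shao keeps its null limit. We then show that their statistic and critical values can be used on every separable metric space, once the metric is replaced by a rank distance based on a growing number of landmarks. We assume $\beta$-mixing with $\sum_j j\beta(j)<\infty$ and no moments. The null limit is pivotal for every nonconstant stationary series. The test detects every single interior change of marginal law, including mixture alternatives that shrink more slowly than $n^{-1/2}$.

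## 1 Introduction

Many time series consist of objects such as probability distributions, networks, curves or covariance matrices. Often the only structure available is a metric $d$, so a procedure must be computed from pairwise distances. A basic task is to test whether the marginal distribution changes at an unknown time.

Earlier tests for this problem target the Fréchet mean and variance (Dubey and Müller, 2020; Jiang et al., 2024) or use similarity graphs for independent data (Chen and Zhang, 2015). Zhang, Zhu and Shao (2026) (ZZS, hereafter) gave a test for general distributional changes under serial dependence. It combines sample splitting with the self-normalization of Shao and Zhang (2010) and has a pivotal null limit. Their theory requires $d$ to have strong negative type (Lyons, 2013). As they note, this property is hard to check, and it fails for standard metrics such as the supremum distance.

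One way to weaken the requirement is to use more observations at a time. Energy statistics average a function of two observations. Distance profiles (Dubey et al., 2024; Dubey and Zheng, 2023) use three. Ball divergence (Pan et al., 2018) and quadratic statistics of metric distribution functions (Wang et al., 2024) use four. These methods still need an identifiability condition, because Davies (1971) found a compact metric space on which two distinct laws agree on all balls; see also Darst (1973). Recent work therefore restricts attention to spaces where balls determine measures (van Delft, 2026), or combines several distance functions under a dimension condition on the support (dos Santos et al., 2026). It is natural to ask whether some larger number of observations would remove the need for any such condition.

We answer this question in the negative, and we show what can be done instead.

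* For every $k$, there is a compact metric space on which two mutually singular laws agree on all intersections of $k$ balls (Theorem 1). To our knowledge this is new for every $k\ge2$. A trace obstruction, described in Remark 3, prevents a direct extension of the known mechanism for $k=1$.
* For independent data and $k$ large enough, statistics of a given order have the same mean with and without a change between these laws. Under fourth-moment conditions they also have the same limit law (Theorem 2). This applies to the ZZS test with any continuous increasing transformation of the metric (Corollary 1).
* A rank distance of growing order makes the ZZS test pivotal and consistent against a single change on every separable metric space, under a $\beta$-mixing condition (Theorem 3).

Section 2 recalls the ZZS statistic and states the results on statistics of fixed order. Section 3 presents the modified test, and Section 4 concludes. The proofs are in the supplement.

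We write $\|\mu\|$ for the total variation norm of a signed measure, $\delta_x$ for a point mass and $W_1$ for the 1-Wasserstein distance. The symbol $\rightsquigarrow$ denotes weak convergence in $C[0,1]$, and $B^\circ$ is a standard Brownian bridge. The constant $C$ may change from line to line.

## 2 Statistics of Fixed Order

### 2.1 Preliminaries

For a symmetric function $\rho$ on $\mathcal X\times\mathcal X$, put
$$\mathcal E_\rho(P,Q)=-\iint\rho\,d(P-Q)\,d(P-Q).$$
The metric $d$ has *strong negative type* if $\mathcal E_d(P,Q)>0$ for all distinct laws with finite first moments. If $\rho(x,y)=\|\phi(x)-\phi(y)\|^2$ for a map $\phi$ into a Hilbert space, then $\mathcal E_\rho(P,Q)=2\|\int\phi\,d(P-Q)\|^2$.

Call $h$ a *Hilbert distance* if it has the form $\|\phi(x)-\phi(y)\|$. We use two known facts.

**(F1)** If $h$ is a Hilbert distance, then so are $(1-e^{-h^2})^{1/2}$ and $h^\theta$ for $0<\theta\le1$ (Schoenberg, 1938).

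**(F2)** Every separable Hilbert space has strong negative type (Lyons, 2013, Theorem 3.16).

We now write the ZZS statistic for a general $\rho$. Fix $b\in(0,1/2)$ and let $n_b=\lfloor nb\rfloor$ and $N=n-2n_b$. For $n_b<t\le n-n_b$, define
$$Z_t=\sum_{i=n-n_b+1}^{n}\rho(X_i,X_t)-\sum_{i=1}^{n_b}\rho(X_i,X_t),$$
and let $\bar Z$ be the average of these values. Let $U_n^\rho$ be the linear interpolation of
$$U_n^\rho(j/N)=\frac1n\sum_{t=n_b+1}^{n_b+j}(Z_t-\bar Z),\qquad 0\le j\le N.$$
With $\chi_r(s)=\min\{s/r,(1-s)/(1-r)\}$, set
$$G_n(\rho)=\max_{r\in\{1/N,\dots,(N-1)/N\}}\frac{U_n^\rho(r)}{\big[N^{-1}\sum_{j=0}^N\{U_n^\rho(j/N)-U_n^\rho(r)\chi_r(j/N)\}^2\big]^{1/2}}.$$
Here $0/0=0$, and $c/0=\pm\infty$ according to the sign of $c\ne0$. The ZZS test rejects when $G_n(d)$ exceeds a quantile of
$$G=\sup_{0<r<1}\frac{B^\circ(r)}{\|B^\circ-B^\circ(r)\chi_r\|_{L^2[0,1]}}.$$

We shall use the following implication, in which $\sigma$ may be random:
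$$U_n^\rho\rightsquigarrow\sigma B^\circ\text{ with }\sigma>0\text{ a.s.}\quad\Longrightarrow\quad G_n(\rho)\overset{\mathcal D}{\to}G.\tag{1}$$
To see this, let $u$ be continuous with $u(0)=u(1)=0$, and suppose it is not a multiple of any $\chi_r$. Then $\|u-u(r)\chi_r\|_{L^2}$ is bounded away from zero in $r$. Each $\chi_r$ has variation 2, so the Riemann sums in $G_n$ converge uniformly in $r$ along any sequence $u_n\to u$. The extended continuous mapping theorem gives (1).

### 2.2 Laws that $k$ reference points cannot distinguish

**Definition 1.** Two laws $P,Q$ on $(\mathcal X,d)$ are *$k$-indistinguishable* if, for all $z_1,\dots,z_k\in\mathcal X$, the vector $(d(X,z_1),\dots,d(X,z_k))$ has the same distribution under $X\sim P$ and $X\sim Q$. Equivalently, $P$ and $Q$ agree on every intersection of $k$ closed balls.

**Theorem 1.** *Let $k\ge1$ and $0<\epsilon<1$. There exist a compact subset $\mathcal X$ of a Hilbert space, a metric $d\le1$ on $\mathcal X$ with*
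$$\|x-y\|\le d(x,y)\le(1+\epsilon)\|x-y\|,$$
*and Borel probability measures $P,Q$ on $(\mathcal X,d)$ such that*

1. *$P$ and $Q$ are $k$-indistinguishable;*
2. *$P$ and $Q$ are mutually singular, and $W_1(P,Q)\ge1-\epsilon$.*

**Remark 1.** By (F2), the energy of the Hilbert distance separates all laws on $\mathcal X$. An arbitrarily small relative error in that distance is thus enough to hide a change of almost maximal size from any $k$ reference points. The two laws have the same distance profile at every point. They also have the same Fréchet means and variance, and their ball divergence is zero.

**Remark 2.** One compact space serves for all $k$. Take the disjoint union of the spaces $(\mathcal X_k,d/k)$ from the theorem. Put $\mathcal X_k$ and $\mathcal X_l$ at constant distance $1/\min(k,l)$, and add the limit point. By the Banach–Mazur theorem, this space is isometric to a compact set of curves in $C[0,1]$ with the supremum distance. This does not conflict with Preiss and Tišer (1991), who use balls centred anywhere in the Banach space. The pair $P,Q$ must depend on $k$, since the distances to a dense sequence generate the Borel $\sigma$-field.

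**Remark 3.** In essence, Davies' example rests on finite graphs with a signed measure of nonzero total mass that vanishes on every closed neighbourhood. No such graph exists for intersections of two neighbourhoods. Indeed, let $A$ be the adjacency matrix with unit diagonal. If $A\operatorname{diag}(\mu)A=0$, then $\operatorname{diag}(\mu)A$ is nilpotent, so its trace $\sum_v\mu(v)$ is zero.

Our construction instead lets positive and negative mass cancel through a long layered graph, whose interior carries very little mass. The layer-by-layer transfer is modelled on the counterexamples to the approximation problem (Enflo, 1973; Davie, 1973; Szankowski, 1978). The interpolation step in Lemma 1 is a form of the symmetrization of Minsky and Papert (1969).

### 2.3 Consequences for change point testing

**Definition 2.** A statistic has *order $m$* if it is a finite sum of terms, each a bounded Borel function of the pairwise distances among at most $m$ of the observations.

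The terms may differ from one another and may depend on $n$. On a compact space, energy statistics and $U_n^d(r)$ have order 2. Quadratic distance profile statistics with fixed weights have order 3, and ball divergence has order 4.

Let $X_1,\dots,X_n$ be independent. Under $\mathbb P_0$ they all have law $P$. Under $\mathbb P_1$ each has law $P$ or $Q$, according to an arbitrary deterministic pattern that may depend on $n$. For a statistic $S$, let $S^{(t)}$ be its value when $X_t$ is replaced by an independent draw from $P$. Put
$$I(S)=\sum_{t=1}^n\mathbb E_0(S-S^{(t)})^4 .$$
If each observation moves $S$ by $O(n^{-1/2})$ in $L^4$, then $I(S)=O(1/n)$.

**Theorem 2.** *Let $P,Q$ be $k$-indistinguishable, and let $4m\le k$.*

1. *The distance matrix of any $k+1$ or fewer observations has the same law under $\mathbb P_0$ and $\mathbb P_1$. Hence $\mathbb E_1S=\mathbb E_0S$ for every $S$ of order $k+1$.*
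2. *If $S$ has order $m$, then $|\mathbb E_1e^{iS}-\mathbb E_0e^{iS}|\le I(S)/12$.*
3. *Let $S_n$ be continuous processes on $[0,1]$ such that each $S_n(r)$ has order $m$. Suppose that $I(S_n(r))\to0$ for each $r$ and that $\mathbb E_0|S_n(r)-S_n(s)|^4\le C|r-s|^2$. If $S_n\rightsquigarrow S$ under $\mathbb P_0$, then $S_n\rightsquigarrow S$ under $\mathbb P_1$.*

**Corollary 1.** *Take $\mathcal X,P,Q$ from Theorem 1 with $k\ge8$. Let $\psi$ be continuous, with $\psi(0)=0$ and $\psi>0$ elsewhere. Then $G_n(\psi\circ d)\overset{\mathcal D}{\to}G$ under both $\mathbb P_0$ and $\mathbb P_1$.*

**Remark 4.** The same example applies to independence testing. Let $Y$ be a fair coin, and draw $X$ from $P$ or $Q$ according to $Y$. Then $Y$ is almost surely a function of $X$. Yet for $k+1$ independent pairs, the distance matrix of the $X$'s is independent of the $Y$'s.

## 3 Testing on an Arbitrary Separable Metric Space

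Theorem 2 suggests letting the order grow with the sample size. Let $(\mathcal X,d)$ be any separable metric space. Let $\ell=\ell_n\to\infty$; the rate is arbitrary, and $\ell=o(n)$ is allowed. Index the sample as $X_{1-2\ell},\dots,X_n$. The first $\ell$ observations serve as *landmarks* $\xi_1,\dots,\xi_\ell$, and the next $\ell$ are discarded. Define
$$\operatorname{rk}_i(x)=\#\{j\le\ell:\ d(\xi_i,\xi_j)<d(\xi_i,x)\},\qquad 
\hat D(x,y)=\frac1\ell\Big\{\sum_{i=1}^\ell|\operatorname{rk}_i(x)-\operatorname{rk}_i(y)|\Big\}^{1/2}.$$
The test statistic is $G_n(\hat D)$, computed from $X_1,\dots,X_n$. It uses only comparisons between pairwise distances.

**Assumption 1.** For every $n$, the $\beta$-mixing coefficients of the sample are bounded by a fixed nonincreasing sequence $\beta(j)$ with $\sum_jj\beta(j)<\infty$.

**Theorem 3.** *Suppose Assumption 1 holds.*

1. *If $(X_t)_{t\in\mathbb Z}$ is strictly stationary and its marginal law $P$ is not a point mass, then $G_n(\hat D)\overset{\mathcal D}{\to}G$.*
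2. *Let $P\ne Q$ be any two laws, $r_0\in(b,1-b)$ and $\gamma_n\in(0,1]$. Suppose $X_t$ has law $P$ for $t\le\lfloor nr_0\rfloor$ and law $(1-\gamma_n)P+\gamma_nQ$ afterwards. If $\sqrt n\,\gamma_n\to\infty$, then $G_n(\hat D)\to\infty$ in probability.*

Taking $\gamma_n=1$ covers every fixed change. The rate cannot be improved in general. For independent data with $\chi^2(Q\|P)<\infty$, alternatives with $\gamma_n=O(n^{-1/2})$ are contiguous to the null.

**Remark 5.** The square root matters. The quantity $\hat D^2(X_s,X_t)$ has order 4. The energy of its population version is a ball divergence in the sense of Pan et al. (2018), which vanishes for the pair in Theorem 1. Taking a root to gain strong negative type is a device of Lyons (2013). Distances to landmarks are also a familiar source of positive definite kernels; see Noack et al. (2026). Theorem 3 adds the limit theory for landmarks taken from the dependent series itself. It also shows that a nonzero long-run covariance need not be assumed.

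**Remark 6.** ZZS work under $\rho$-mixing, so their dependence condition differs from ours. They also assume that the embedded series $\phi(X_t)$, once centred, is stationary across the change. We avoid this assumption, which cannot hold for a change between nondegenerate laws on a complete space of strong negative type. It would give points $x\ne y$ and $x',y'$ with $\phi(x')-\phi(x)=\phi(y')-\phi(y)\neq0$. Then $(\delta_x+\delta_{y'})/2$ and $(\delta_{x'}+\delta_y)/2$ would be distinct laws with zero energy.

## 4 Conclusion

No fixed number of reference points identifies distributions on all compact metric spaces, even among spaces that are arbitrarily close to Hilbertian. Statistics of fixed order therefore need some geometric condition. With a growing number of landmarks, self-normalized testing for a single change in a $\beta$-mixing series needs only separability.

Several questions remain. Theorem 1 does not decide whether a fixed number of reference points from the support suffices in particular spaces, such as $L^p$ for $2<p<\infty$ or the Wasserstein space over $\mathbb R^q$. Nearest-neighbour and spanning-tree statistics have unbounded order and are not covered by Theorem 2. We have not studied the choice of $\ell$ in finite samples or the estimation of multiple change points.

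---

# Supplement

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 1. Appendix C proves Theorem 3.

## A Proof of Theorem 1

Fix $k$ and $\epsilon$. For a finite set $R$, a *face* of $[0,1]^R$ is a product $F=\prod_{i\in R}F_i$ in which each $F_i$ is $\{0\}$, $\{1\}$ or $[0,1]$. Coordinates of the last kind are *free*. Points of $\{0,1\}^R$ are *corners*.

Let $\Delta_F$ be the product measure whose $i$th factor is $\delta_0$, $\delta_1$ or $\delta_1-\delta_0$, respectively. Then
$$\int g\,d\Delta_F=0\quad\text{if some free coordinate of }F\text{ has no effect on }g|_F.\tag{A-1}$$

### A.1 Moving mass through a layered graph

For a finite set $V$ and $x,z\in[0,1]^V$, define the overlap
$$a(x,z)=\max_{v\in V}\min(x_v,z_v).$$

**Lemma 1.** *For each $\eta\in(0,1)$ there exist a finite set $V$, a compact set $\Omega\subset[0,1]^V$, a map $\pi:\Omega\to[0,1]$, probability measures $\omega_0,\omega_1$ on the corners in $\Omega$, and a signed measure $\lambda$, with the following properties.*

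*(a) For $x,z\in\Omega$, we have $a(x,x)=1$ and $|\pi(x)-\pi(z)|\le\|x-z\|_\infty$. If $a(x,z)>0$, then $|\pi(x)-\pi(z)|\le\eta$.*

*(b) We have $\pi=0$ on the support of $\omega_0$ and $\pi=1$ on the support of $\omega_1$. Also $\|\lambda-(\omega_1-\omega_0)\|\le\eta$.*

*(c) The measure $\lambda$ is a linear combination of measures $\Delta_E$. Each face $E$ that occurs lies in $\Omega$ and has more than $k$ free coordinates. For every $z\in\Omega$, the function $a(\cdot,z)|_E$ depends on at most one coordinate.*

*Proof.* By invertibility of the Vandermonde matrix, there are reals $\alpha_0,\dots,\alpha_k$ with
$$\sum_{j=0}^k\alpha_j(j/k)^i=\mathbf 1\{i=1\},\qquad0\le i\le k,\tag{A-2}$$
where $0^0=1$. Let $B=\sum_j|\alpha_j|$. Choose integers $L\ge3/\eta$ and $s\ge2LB/\eta$.

*The graph.* Let $A=(\mathbb Z/3\mathbb Z)^{sL}$, with basis $g_{l,i}$ for $0\le l<L$ and $1\le i\le s$. The vertex set is $V=\{0,\dots,L\}\times A$. Write $\operatorname{lev}(l,u)=l$ for the layer of a vertex. Join $(l,u)$ to $(l+1,u+g_{l,i})$ for each $i$. Consecutive layers then form an $s$-regular bipartite graph, and there are no triangles.

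Consider a two-step path from layer $l$ that does not return to its starting vertex. It changes the group coordinate by one of
$$g_{l,i}+g_{l+1,j},\qquad g_{l,i}-g_{l,j},\qquad-g_{l-1,i}+g_{l-1,j},\qquad-g_{l-1,i}-g_{l-2,j},$$
with $i\ne j$ in the two middle cases. This change determines the first step, so distinct vertices have at most one common neighbour. Writing $\mathcal N(c)$ for the set of neighbours of $c$, we obtain
$$\big|\mathcal N(c)\cap(\{c'\}\cup\mathcal N(c'))\big|\le1\qquad\text{for }c\ne c'.\tag{A-3}$$

*The set $\Omega$.* Let $\Omega_c$ be the face on which $x_c=1$, the coordinates in $\mathcal N(c)$ are free, and all other coordinates vanish. Put
$$\Omega=\bigcup_{c\in V}\Omega_c,\qquad\pi(x)=\max_{v\in V}\frac{x_v\operatorname{lev}(v)}{L}.$$
Clearly $a(x,x)=1$ on $\Omega$, and $\pi$ is 1-Lipschitz for the supremum norm. On $\Omega_c$ we have $\operatorname{lev}(c)\le L\pi\le\operatorname{lev}(c)+1$. If $x_v>0$ and $z_v>0$, then both $L\pi(x)$ and $L\pi(z)$ lie in $[\operatorname{lev}(v)-1,\operatorname{lev}(v)+2]$. This proves (a).

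If $z\in\Omega_c$, then $a(\cdot,z)=1$ on $\Omega_c$. If $z\in\Omega_{c'}$ with $c'\ne c$, then by (A-3) the point $z$ is nonzero in at most one free coordinate of $\Omega_c$. In both cases
$$a(\cdot,z)|_{\Omega_c}\text{ depends on at most one coordinate.}\tag{A-4}$$

*The measure at one vertex.* Let $S$ be the set $\mathcal N^+(c)$ of the $s$ neighbours of $c$ in the next layer, or the set $\mathcal N^-(c)$ of those in the previous layer. For $T\subset S$, let $E_T\subset\Omega_c$ be the face on which $x_c=1$, the coordinates in $T$ are free, and the rest vanish.

For $p\in[0,1]$, let $\nu_p$ be the law on $E_S$ under which the free coordinates are independent Bernoulli$(p)$ variables. Expanding the product of the factors $\delta_0+p(\delta_1-\delta_0)$ gives
$$\nu_p=\sum_{T\subset S}p^{|T|}\Delta_{E_T}.$$
With $e_v$ denoting the unit vectors, define
$$\lambda_{c,S}=\frac1s\sum_{v\in S}(\delta_{e_c+e_v}-\delta_{e_c})-\frac1s\sum_{j=0}^k\alpha_j\nu_{j/k}.\tag{A-5}$$
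The first term equals $s^{-1}\sum_{|T|=1}\Delta_{E_T}$. By (A-2), $\lambda_{c,S}$ is therefore a combination of the $\Delta_{E_T}$ with $|T|>k$. The second term has norm at most $B/s$.

*Telescoping.* Put
$$\lambda=\frac1{|A|}\sum_{l=0}^{L-1}\Big\{\sum_{\operatorname{lev}(c)=l}\lambda_{c,\mathcal N^+(c)}-\sum_{\operatorname{lev}(c)=l+1}\lambda_{c,\mathcal N^-(c)}\Big\}.$$
Together with (A-4), this gives (c).

Let $\upsilon_l$ be the uniform law on $\{e_c:\operatorname{lev}(c)=l\}$. Among the first terms of (A-5), the point mass $\delta_{e_c+e_v}$ of each edge occurs once with each sign. These terms thus contribute $\sum_l(\upsilon_{l+1}-\upsilon_l)=\upsilon_L-\upsilon_0$ to $\lambda$. The second terms have total norm at most $2LB/s\le\eta$. So (b) holds with $\omega_0=\upsilon_0$ and $\omega_1=\upsilon_L$. ∎

### A.2 Iteration

We construct finite sets $R_j$, compact sets $\mathcal Y_j\subset[0,1]^{R_j}$ and signed measures $\mu_j$. Start with a one-point set $R_0$, with $\mathcal Y_0=[0,1]$ and $\mu_0=\delta_1-\delta_0$.

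At stage $j\ge1$, apply Lemma 1 with a parameter $\eta_j$ to be chosen below. Set $R_j=R_{j-1}\times V$. For $x=(x_i)_{i\in R_{j-1}}$ and $z$ in $\Omega^{R_{j-1}}$, define
$$p_j(x)=(\pi(x_i))_{i\in R_{j-1}},\qquad K_j(x,z)=\min_{i\in R_{j-1}}a(x_i,z_i),$$
and let $\mathcal Y_j=p_j^{-1}(\mathcal Y_{j-1})$. The maps $p_j$ and $K_j(x,\cdot)$ are 1-Lipschitz for the supremum norm. The kernel $K_j$ is symmetric with values in $[0,1]$, and $K_j(x,x)=1$. By composing with the maps $p$, we regard $K_1,\dots,K_j$ as kernels on $\mathcal Y_j$.

Call a face $F\subset\mathcal Y_j$ *hidden* if, for all $z_1,\dots,z_k\in\mathcal Y_j$, it has a free coordinate that affects none of the functions
$$K_{j'}(\cdot,z_l)|_F,\qquad1\le j'\le j,\quad1\le l\le k.$$

**Lemma 2.** *The parameters $\eta_j\le2^{-j}|R_{j-1}|^{-1/2}$ and the measures $\mu_j$ can be chosen so that each $\mu_j$ is a linear combination of measures $\Delta_F$ with $F\subset\mathcal Y_j$ hidden, and*
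$$\|\mu_j\|\le\|\mu_{j-1}\|+\epsilon2^{-j-1},\qquad\|(p_j)_*\mu_j-\mu_{j-1}\|\le\epsilon2^{-j-1}.\tag{A-6}$$

*Proof.* The face $\mathcal Y_0$ is hidden, since it has a free coordinate and there are no kernels at stage 0. Suppose $\mu_{j-1}=\sum_Fw_F\Delta_F$ with each $F$ hidden.

Let $\tilde\Delta_F$ be the product measure on $\Omega^{R_{j-1}}$ whose $i$th factor is $\omega_0$, $\omega_1$ or $\lambda$, according as $F_i$ is $\{0\}$, $\{1\}$ or $[0,1]$. Define
$$\mu_j=\sum_Fw_F\tilde\Delta_F.$$
Expanding the factors expresses $\tilde\Delta_F$ as a combination of measures $\Delta_E$ with $E=\prod_iE_i$. If $i$ is not free in $F$, then $E_i$ is a single corner with $\pi(E_i)=F_i$. If $i$ is free, then $E_i$ is a face as in Lemma 1(c). In particular $p_j(E)\subset F$, so $E\subset\mathcal Y_j$.

We check that $E$ is hidden. Take $z_1,\dots,z_k\in\mathcal Y_j$. Since $F$ is hidden, it has a free coordinate $i$ that affects none of the functions $K_{j'}(\cdot,p_j(z_l))|_F$ with $j'<j$. The face $E_i$ has more than $k$ free coordinates, and each of the $k$ functions $a(\cdot,(z_l)_i)|_{E_i}$ depends on at most one. Choose a free coordinate $v$ of $E_i$ that affects none of them. Varying the coordinate $(i,v)$ within $E$ leaves every $K_j(\cdot,z_l)$ unchanged. It moves $p_j(x)$ only along coordinate $i$ of $F$, so the earlier kernels are unchanged as well.

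It remains to prove (A-6). Define a linear map $\Lambda$ on measures carried by corners by $\Lambda\delta_y=\bigotimes_i\omega_{y_i}$. It does not increase norms, and $(p_j)_*\Lambda$ is the identity. The measure $\Lambda\Delta_F$ is obtained from $\tilde\Delta_F$ by replacing each factor $\lambda$ with $\omega_1-\omega_0$. All factors have norm at most 3, so Lemma 1(b) gives
$$\|\mu_j-\Lambda\mu_{j-1}\|\le\eta_j\,|R_{j-1}|\,3^{|R_{j-1}|}\sum_F|w_F|.$$
The multiplier of $\eta_j$ is determined at stage $j-1$. We can therefore choose $\eta_j\le2^{-j}|R_{j-1}|^{-1/2}$ so small that the right side is at most $\epsilon2^{-j-1}$. ∎

### A.3 The metric

Let $\mathcal X$ be the set of sequences $x=(x^{(j)})_{j\ge0}$ with $x^{(j)}\in\mathcal Y_j$ and $p_j(x^{(j)})=x^{(j-1)}$. It is compact in the product topology. Define
$$d_0(x,z)=\sup_{j\ge1}2^{1-j}\{1-K_j(x,z)\}.$$
This function is symmetric, is at most 1, and vanishes on the diagonal. It is continuous, being the uniform limit of the maxima over finitely many $j$.

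We claim that for every $j\ge0$,
$$d_0(y,z)<2^{-j}\quad\Longrightarrow\quad\|y^{(j)}-z^{(j)}\|_2\le d_0(y,z).\tag{A-7}$$
Let $m>j$ satisfy $d_0(y,z)<2^{1-m}$; the value $m=j+1$ does. Then $K_m(y,z)>0$, so Lemma 1(a) gives $\|y^{(m-1)}-z^{(m-1)}\|_\infty\le\eta_m$. Since the maps $p$ are 1-Lipschitz,
$$\|y^{(j)}-z^{(j)}\|_2\le|R_j|^{1/2}\eta_m\le2^{-m}.$$
If $d_0(y,z)>0$, the largest admissible $m$ has $2^{-m}\le d_0(y,z)$. If $d_0(y,z)=0$, let $m\to\infty$. This proves (A-7), and it shows that $d_0$ separates points.

For the triangle inequality, fix $j\ge1$. We must show that
$$2^{1-j}\{1-K_j(x,z)\}\le d_0(x,y)+d_0(y,z).$$
By symmetry, assume $d_0(y,z)\le d_0(x,y)$. If $d_0(y,z)\ge2^{-j}$, the right side is at least $2^{1-j}$. Otherwise (A-7) gives $K_j(x,z)\ge K_j(x,y)-d_0(y,z)$, and the inequality follows again. So $d_0$ is a continuous metric on a compact space, and hence it induces the product topology.

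Next define
$$h(x,z)^2=\sum_{j\ge0}4^{-j}\big\{1-\exp(-\|x^{(j)}-z^{(j)}\|_2^2)\big\}.$$
By (F1), $h$ is a Hilbert distance. By (A-7), the terms with $2^{-j}>d_0$ sum to at most $\frac43d_0^2$. The remaining terms also sum to at most $\frac43d_0^2$. Hence $h\le2d_0$.

In the other direction, $1-K_j(x,z)\le\|x^{(j)}-z^{(j)}\|_2$, and $1-e^{-t^2}\ge t^2/2$ on $[0,1]$. So $h^2\ge4^{-j}(1-K_j)^2/2$ for every $j\ge1$, which gives $h\ge d_0/3$.

Choose $\theta\in(0,1]$ with $6^\theta\le1+\epsilon$, and put $d=d_0^\theta$. This is a metric with $d_0\le d\le1$ and
$$(h/2)^\theta\le d\le(1+\epsilon)(h/2)^\theta .$$
By (F1), $(h/2)^\theta$ is a Hilbert distance. This identifies $\mathcal X$ with a compact subset of a Hilbert space, as required.

### A.4 The two laws

By Lemma 1(b), every corner in $\mathcal Y_j$ is the image of a corner in $\mathcal Y_{j+1}$. It is therefore the $j$th component of a point of $\mathcal X$. Choosing one such point for each corner lifts $\mu_j$ to a measure $\bar\mu_j$ on $\mathcal X$. By (A-6),
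$$\|\bar\mu_j\|\le2+\epsilon/2,\qquad\int x^{(0)}\,d\bar\mu_j\ge1-\epsilon/2 .$$
A subsequence converges weak* to a signed measure $\mu$ with the same two bounds. In particular $\mu\ne0$.

Fix $z_1,\dots,z_k\in\mathcal X$ and a continuous $f:\mathbb R^k\to\mathbb R$. Let $d_J$ be defined like $d$, with the supremum restricted to $j\le J$. By Lemma 2 and (A-1),
$$\int f\big(d_J(x,z_1),\dots,d_J(x,z_k)\big)\,d\bar\mu_j(x)=0\qquad\text{for }j\ge J\ge1.$$
The integrand is continuous, so the same holds with $\mu$ in place of $\bar\mu_j$. Since $d_J\to d$ uniformly, it also holds with $d$ in place of $d_J$. Thus the image of $\mu$ under $x\mapsto(d(x,z_l))_{l\le k}$ is zero.

In particular $\mu(\mathcal X)=0$. Let $Q$ and $P$ be the normalized positive and negative parts of $\mu$. They are mutually singular and $k$-indistinguishable. By (A-7) with $j=0$, the function $x\mapsto x^{(0)}\in[0,1]$ is 1-Lipschitz for $d_0$, and hence for $d$. Therefore
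$$W_1(P,Q)\ge\int x^{(0)}\,d(Q-P)\ge\frac{1-\epsilon/2}{1+\epsilon/4}\ge1-\epsilon.\qquad∎$$

## B Proofs of Theorem 2 and Corollary 1

### B.1 Proof of Theorem 2

*Part 1.* Change the law of one observation at a time, and condition on the at most $k$ others. By Definition 1, the distances to them have the same conditional law under $P$ and $Q$.

*Part 2.* We use Lindeberg's replacement method; see Chatterjee (2006). Pass from $\mathbb P_0$ to $\mathbb P_1$ by changing one law at a time. At the step for $X_t$, write
$$e^{iS}=e^{iS^{(t)}}\sum_{j=0}^3\frac{i^j(S-S^{(t)})^j}{j!}+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\frac{(S-S^{(t)})^4}{24}.$$
Condition on all variables except $X_t$, including its replacement. The first term is then a finite sum of bounded functions, each of at most $3(m-1)\le k$ distances from $X_t$. Its expectation is the same under $P$ and $Q$.

The statistic $(S-S^{(t)})^4$ has order $4m$ in the $n+1$ variables. By part 1, its mean under any pattern equals its mean under $\mathbb P_0$. So this step changes $\mathbb Ee^{iS}$ by at most $\mathbb E_0(S-S^{(t)})^4/12$. Summing over $t$ gives the bound.

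*Part 3.* A fixed linear combination of the values $S_n(r)$ has order $m$, and its $I$ tends to zero by Minkowski's inequality. Part 2 then gives convergence of the finite-dimensional distributions under $\mathbb P_1$. By part 1, the bound on the increments also holds under $\mathbb P_1$. Kolmogorov's criterion gives tightness. ∎

### B.2 Proof of Corollary 1

The function $\rho=\psi\circ d$ is bounded and continuous, and $U_n^\rho(r)$ has order 2. We verify the hypotheses of part 3 of Theorem 2. All expectations are under $\mathbb P_0$.

We use the following elementary bound. If $Y_t$ are i.i.d. and $\sum c_t=0$, then
$$\mathbb E\Big(\sum c_tY_t\Big)^4\le C\Big(\sum c_t^2\Big)^2\mathbb EY_1^4.\tag{B-1}$$

*Increments.* Conditioning on $X_t$ and applying (B-1) gives $\mathbb EZ_t^4\le Cn^2$. We can write $U_n^\rho(r)-U_n^\rho(s)=n^{-1}\sum c_tZ_t$, where $\sum c_t=0$, $|c_t|\le1$ and $\sum c_t^2\le N|r-s|$. Given the two outer blocks, the $Z_t$ are i.i.d. So (B-1) yields $\mathbb E|U_n^\rho(r)-U_n^\rho(s)|^4\le C|r-s|^2$.

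*Influences.* Take $s=0$. Replacing a middle observation $X_t$ changes $U_n^\rho(r)$ by $n^{-1}c_t(Z_t-Z_t')$. Replacing an outer observation $X_i$ changes it by $\pm n^{-1}\sum_tc_t\{\rho(X_i,X_t)-\rho(X_i',X_t)\}$. Both changes have fourth moment $O(n^{-2})$, the second by (B-1) given $X_i$ and $X_i'$. Hence $I(U_n^\rho(r))=O(1/n)$.

*The null limit.* Consider the random functions
$$f_n=n^{-1/2}\Big\{\sum_{i>n-n_b}\rho(X_i,\cdot)-\sum_{i\le n_b}\rho(X_i,\cdot)\Big\}.$$
By the central limit theorem in $L^2(P)$, they converge in law to a centred Gaussian element $f$. They are independent of the middle block, and $Z_t=\sqrt nf_n(X_t)$. Use a Skorokhod representation and condition on these functions. Donsker's theorem for $f$ and Doob's inequality for $f_n-f$ give
$$U_n^\rho\rightsquigarrow\{(1-2b)\operatorname{Var}_Pf\}^{1/2}B^\circ,$$
with $B^\circ$ independent of $f$.

The Gaussian element $f-\int f\,dP$ is either almost surely nonzero or almost surely zero. In the second case $\rho(x,y)=g(x)+g(y)$ for $P\otimes P$-almost all $(x,y)$, where
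$$g(x)=\int\rho(x,\cdot)\,dP-\tfrac12\iint\rho\,dP\,dP .$$
By continuity, the identity holds for all $x,y$ in the support of $P$. Setting $x=y$ gives $g=0$ there, so $P$ is a point mass $\delta_z$. Using $z$ as a reference point then gives $Q=P$, a contradiction. Hence $\operatorname{Var}_Pf>0$ almost surely, and Theorem 2 and (1) complete the proof. ∎

## C Proof of Theorem 3

Passing to the completion, we may assume that $\mathcal X$ is complete. Define
$$u_x(w,w')=\mathbf 1\{d(w,x)\le d(w,w')\},\qquad D(x,y)=\|u_x-u_y\|_{L^2(P\otimes P)}.$$
Replacing $P$ by the empirical law of the landmarks turns $D$ into $\hat D$. Both are Hilbert distances bounded by 1. By (F1) with $\theta=1/2$,
$$D(x,y)=\|\phi(x)-\phi(y)\|^2,\qquad\hat D(x,y)=\|\hat\phi(x)-\hat\phi(y)\|^2$$
for Borel maps $\phi,\hat\phi$ into the unit ball of a separable Hilbert space.

### C.1 Three lemmas

**Lemma 3.** *Let $S$ be the support of $P$. If $P_1(S)=1$ and $P_2\ne P_1$, then $\mathcal E_D(P_1,P_2)>0$.*

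*Proof.* Let $x\in S$ and $y\ne x$, and put $r=d(x,y)$. We first show that $u_x\ne u_y$ in $L^2(P\otimes P)$. If $x$ is an atom of $P$, the two functions differ at $(x,x)$. Otherwise, the pairs $(w,w')$ with
$$0<d(w',x)<r/2,\qquad d(w,x)<d(w',x)/2$$
form a set of positive measure. On this set $d(w,x)<d(w,w')<3r/4<d(w,y)$, so $u_x=1$ and $u_y=0$.

Thus the Borel map $u:x\mapsto u_x$ is injective on $S$, and $u^{-1}(u(A))=A$ for every $A\subset S$. Injective Borel images of Borel sets in Polish spaces are Borel (Kechris, 1995, Section 15). So $u_*P_1=u_*P_2$ would imply $P_1(A)=P_2(A)$ for all Borel $A\subset S$, and hence $P_1=P_2$. The two images therefore differ, and (F2) applies. ∎

**Lemma 4.** *Suppose Assumption 1 holds. Let $Y_t$ be centred Hilbert-valued functions of $X_t$, with $\|Y_t\|\le2$ and $\mathbb E\|Y_t\|^2\le v$. Then $\mathbb E\|\sum_{t\in J}Y_t\|^4\le C|J|^2$ for every interval $J$, and*
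$$\mathbb E\max_{j\le n}\Big\|n^{-1/2}\sum_{t=1}^jY_t\Big\|^2\le\kappa(v).$$
*Here $\kappa$ is bounded and nondecreasing, depends only on $\beta$, and tends to 0 as $v\to0$.*

*Proof.* Put $\beta(0)=1$. Making two blocks at time distance $j$ independent changes the mean of a function bounded by $M$ by at most $2M\beta(j)$. Hence
$$\mathbb E\Big\|\sum_{t\in J}Y_t\Big\|^2\le|J|\kappa_0(v),\qquad\kappa_0(v)=\sum_{j\in\mathbb Z}\min\{v,8\beta(|j|)\}.$$
The function $\kappa_0$ is bounded and tends to 0 as $v\to0$.

Next expand the fourth power of the norm, and consider a term with indices $t_1\le t_2\le t_3\le t_4$. The term is linear in each variable, so its mean becomes zero if the first or the last variable is made independent of the others. Its mean is therefore at most $C\beta(j)$ in absolute value, where $j=\max(t_2-t_1,t_4-t_3)$. At most $2(j+1)|J|^2$ such quadruples have a given $j$. Summing over $j$ gives the fourth-moment bound.

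By dyadic decomposition, the largest partial sum within $J$ has $L^4$ norm at most
$$C\sum_{i\ge0}\{2^i(2^{-i}|J|)^2\}^{1/4}\le C|J|^{1/2}.$$
For $M\le n$, cut $\{1,\dots,n\}$ into $M$ nearly equal intervals. The $L^2$ norm of $\max_j\|n^{-1/2}\sum_{t\le j}Y_t\|$ is then at most $M\kappa_0(v)^{1/2}+CM^{-1/4}$. For $M>n$ the first term alone is a bound. Take the infimum over $M$. ∎

In the stationary case, let $\Gamma$ be the long-run covariance operator of $\phi(X_t)$. It has finite trace by Lemma 4 and Fatou's lemma. The eigenvalue argument in the next proof is classical in ergodic theory; see Petersen (1973).

**Lemma 5.** *Under the conditions of part 1 of Theorem 3, $\Gamma\ne0$.*

*Proof.* For $f\in L^6(P)$, let $\sigma(f)^2$ be the long-run variance of $f(X_t)$. The inequality of Davydov (1968) gives
$$|\operatorname{Cov}(f(X_0),f(X_j))|\le C\beta(j)^{2/3}\|f\|_6^2 .$$
Since $\beta(j)=O(j^{-2})$, it follows that $\sigma$ is a continuous seminorm on $L^6(P)$.

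Suppose $\Gamma=0$. Then $\sigma$ vanishes on the span of the constants and the functions $\langle\phi(\cdot),e\rangle$. This span is dense in $L^6(P)$. Otherwise some nonzero $g\in L^{6/5}(P)$ would annihilate it. The normalized measures $g^+P$ and $g^-P$ would then be distinct laws on $S$ with zero energy, contrary to Lemma 3.

Hence $\sigma(\mathbf 1_A)=0$ for every Borel set $A$. Since $\sum j\beta(j)<\infty$, the partial sums of $\mathbf 1_A(X_t)-P(A)$ have bounded variance. A centred stationary sequence with this property is an $L^2$ coboundary (Leonov, 1961). So $\mathbf 1_A(X_0)-P(A)=H-H\circ T$ for a real random variable $H$, where $T$ is the shift. It follows that
$$e^{2\pi iH}\circ T=e^{2\pi iP(A)}e^{2\pi iH}.$$
A mixing shift has no eigenvalue other than 1. Thus $P(A)\in\{0,1\}$ for all $A$, and $P$ is a point mass, which was excluded. ∎

### C.2 Reduction to independent landmarks

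Making the landmarks independent of $X_1,\dots,X_n$ changes probabilities by at most $\beta(\ell)\to0$. We assume this independence from now on. Lemma 4 then applies to functions built from $\hat\phi$, conditionally on the landmarks.

For fixed $x,y$, the quantity $\hat D(x,y)^2$ is an average of an indicator over pairs of landmarks. Four landmarks whose indices are at least $j$ apart have a joint law within $3\beta(j)$ of $P^{\otimes4}$ in total variation distance. The other quadruples form a proportion $O(j/\ell)$. Hence $\mathbb E(\hat D^2-D^2)^2\le C\{\beta(j)+j/\ell\}$ for every $j\ge1$, and so
$$\sup_{x,y}\mathbb E|\hat D(x,y)-D(x,y)|\to0.\tag{C-1}$$

If $\rho(x,y)=\|\varphi(x)-\varphi(y)\|^2$, expanding the squares gives
$$U_n^\rho(r)=2\langle\zeta_n,H_n(r)\rangle,\qquad\zeta_n=n^{-1/2}\Big\{\sum_{t=1}^{n_b}\varphi(X_t)-\sum_{t=n-n_b+1}^{n}\varphi(X_t)\Big\}.\tag{C-2}$$
Here $H_n$ is the linear interpolation of
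$$H_n(j/N)=n^{-1/2}\sum_{t=n_b+1}^{n_b+j}\{\varphi(X_t)-\bar\varphi\},$$
and $\bar\varphi$ is the average over the middle block. Adding a constant to $\varphi$ changes neither $\zeta_n$ nor $H_n$.

### C.3 The null hypothesis

Fix $v>0$. Since $L^2(P\otimes P)$ is separable, there is a Borel map $q:\mathcal X\to\mathcal X$ with finitely many values such that $\int D(x,q(x))\,dP<v$. By (C-1), the same bound holds for $\hat D$ with probability tending to one. Write $\rho^q(x,y)=\rho(q(x),q(y))$.

Apply Lemma 4 to the centred versions of $\hat\phi$, $\hat\phi\circ q$ and their difference. On the event just described, (C-2) and the Cauchy–Schwarz inequality give
$$\mathbb E\big(\|U_n^{\hat D}-U_n^{\hat D^q}\|_\infty\mid\xi_1,\dots,\xi_\ell\big)\le C\kappa(v)^{1/2}.$$
The same bound holds for $U_n^D-U_n^{D^q}$.

The difference $U_n^{\hat D^q}-U_n^{D^q}$ is a finite sum over pairs $(x,y)$ of values of $q$. Each summand is $(D-\hat D)(x,y)$ times a product $\zeta_nH_n(r)$, built from the indicators of $\{q=x\}$ and $\{q=y\}$. These products are uniformly $O_p(1)$ by Lemma 4, so the difference tends to zero in probability by (C-1). Letting $v\to0$, we conclude that
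$$\|U_n^{\hat D}-U_n^D\|_\infty\to0\quad\text{in probability}.$$

It remains to find the limit of $U_n^D$. The central limit theorem holds for bounded stationary sequences with summable strong mixing coefficients (Ibragimov, 1962). Apply it to finite-dimensional projections of $\phi(X_t)$. Mixing makes their increments asymptotically independent, and the fourth-moment bound in Lemma 4 gives tightness. The maximal inequality in Lemma 4 controls the remaining coordinates. So the centred and scaled partial sum process of $\phi(X_t)$ converges to a Brownian motion with covariance $\Gamma$.

By (C-2) and the independence of Brownian increments,
$$U_n^D\rightsquigarrow2\{(1-2b)\langle\Gamma\zeta,\zeta\rangle\}^{1/2}B^\circ,$$
where $\zeta$ is centred Gaussian with covariance $2b\Gamma$ and is independent of $B^\circ$. By Lemma 5, $\langle\Gamma\zeta,\zeta\rangle>0$ almost surely. Part 1 follows from (1).

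### C.4 The alternative

Condition on the landmarks, and put
$$\Delta=\gamma_n\int\hat\phi\,d(P-Q),\qquad A_n=\sqrt n\,\|\Delta\|.$$
Then $A_n^2=n\gamma_n^2\mathcal E_{\hat D}(P,Q)/2$. By (C-1) and Lemma 3, $\mathcal E_{\hat D}(P,Q)\to\mathcal E_D(P,Q)>0$ in probability. Hence $A_n\to\infty$ in probability.

The grid point $r_n=(\lfloor nr_0\rfloor-n_b)/N$ converges to a point of $(0,1)$. Lemma 4 gives, uniformly in $r$,
$$\zeta_n=n^{-1/2}n_b\Delta+O_p(1),\qquad H_n(r)=n^{-1/2}Nr_n(1-r_n)\chi_{r_n}(r)\Delta+O_p(1).$$
By (C-2), we can write $U_n^{\hat D}=c_n\chi_{r_n}+e_n$ with $\|e_n\|_\infty=O_p(A_n)$ and
$$c_n=2n^{-1/2}Nr_n(1-r_n)\langle\zeta_n,\Delta\rangle=\{c+o_p(1)\}A_n^2$$
for a constant $c>0$.

At $r=r_n$, the numerator in $G_n(\hat D)$ is at least $c_n-\|e_n\|_\infty$. The term $c_n\chi_{r_n}$ cancels from the denominator, which is therefore at most $2\|e_n\|_\infty$. The ratio tends to infinity in probability, which proves part 2. ∎
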